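# Constant-size graph neural networks solve convex quadratic programs in a near-linear number of message-passing steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Morris (2025) showed that a message-passing graph neural network (MPNN) with $O(1)$ layers reproduces one interior-point iteration for a convex quadratic program with $m$ constraints and $n$ variables in $O(m+n)$ steps. With the classical iteration bound, a full solve then takes about $(m+n)\sqrt n$ steps. We show that, up to polylogarithmic factors, the full solve costs no more than one such iteration. One fixed recurrent layer of constant width, built from sum aggregation and ReLU networks with rational weights, solves instances of every size to accuracy $\varepsilon$ in $(m+n)\,\mathrm{polylog}(1/\varepsilon)$ steps. Here $1/\varepsilon$ also bounds the size of the instance and of a primal-dual solution. The global node flips coins, and the failure probability is at most $\varepsilon$. At any width, $\Omega(m+n)$ steps are necessary.

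## 1 Introduction

MPNNs are widely used as learned solvers for linear programs (LPs) and linearly constrained quadratic programs (LCQPs). One explanation for their success is that they can execute interior-point methods (IPMs). Qian et al. (2024) established this for LPs, and Theorem 1 of Qian and Morris (2025) extends it to LCQPs. There, a fixed set of layers performs one Newton iteration in $O(m+n)$ steps by running conjugate gradients.

Two gaps remain. First, the cost is paid in every iteration. The classical bound for LCQPs is $O(\sqrt n\log(1/\varepsilon))$ iterations (Kojima et al., 1989; Monteiro and Adler, 1989), so this approach gives $O((m+n)\sqrt n\log(1/\varepsilon))$ steps. Second, the layers multiply and divide exactly, which ReLU networks cannot do.

**Present work.** We close both gaps by designing an IPM for the network. It has logarithmically many iterations. Each consists of a few matrix operations and a near-linear number of vector updates, whose directions are drawn in advance. Our contributions are the following.

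1. One constant-size ReLU MPNN solves LCQPs with arbitrary real data in $(m+n)\,\mathrm{polylog}(1/\varepsilon)$ steps in total (Theorem 1).
2. For any distribution of instances, the coin flips can be replaced by one rational constant (Corollary 2).
3. The number of steps is optimal up to the polylogarithmic factor (Theorem 3).

### 1.1 Related work

**MPNNs.** Recurrent networks with piecewise linear activations simulate Turing machines (Siegelmann and Sontag, 1995). Building on this, Rosenbluth and Grohe (2025) show that recurrent ReLU MPNNs compute all computable color-refinement-invariant functions of bit-string features, with polynomial overhead. Like them, we use stack encodings, synchronization, and encodings of tuples that survive summation. Their nodes gather a full description of their color, whereas ours have time to read only a near-linear number of bits. Loukas (2020) studies depth and width lower bounds, and Aamand et al. (2022) implement color refinement by hashing.

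**Machine learning for convex optimization.** Chen et al. (2024) prove universal approximation for LCQPs of a fixed size under a distribution, without bounding the size of the network. Yang et al. (2024) unroll a first-order method and inherit its instance-dependent rate. We use an approximate form of the reduction by equitable partitions of Grohe et al. (2014) and Mladenov et al. (2017).

**Interior-point methods.** The closest algorithm is the LP solver of Jiang, Kyng and Zöcklein (2026), and the outline of our IPM appears in their work. They take long steps using $\ell_1$ stability, invert one matrix per step, and recenter by randomized mirror descent, analyzed through co-coercivity. They sample coordinates according to the current iterate, which calls for adaptive access to the inverse. Our nodes read their memory sequentially, so we perturb the central path in a way that allows *oblivious* directions. These come from the randomized Hadamard transform of Ailon and Chazelle (2009). Logarithmic coordinates for LCQPs were used by Permenter (2023).

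### 1.2 Background

**Notation.** Let $N:=m+n$ and $\varepsilon:=2^{-L}$ for an integer $L\ge2$. We write $\mathrm{Id}$ for the identity matrix, $\mathbf 1$ for the all-ones vector, and $t_+:=\max\{t,0\}$. Scalar functions and inequalities act on vectors entrywise.

**Convex optimization problems.** An LCQP instance $I=(Q,A,b,c)$ has real data, with $A\in\mathbb R^{m\times n}$ and $Q$ symmetric positive semidefinite. It asks for
$$\mathrm{opt}(I):=\min\{\mathrm{obj}(x): Ax=b,\ x\ge0\},\qquad \mathrm{obj}(x):=\tfrac12x^\top Qx+c^\top x .$$
We call $I$ *$\varepsilon$-admissible* if its entries lie in $[-1,1]$, if $N\le1/\varepsilon$, and if there are a feasible $x^*$ and a multiplier $\lambda^*$, with entries of absolute value at most $1/\varepsilon$, such that
$$s^*:=Qx^*+c-A^\top\lambda^*\ge0,\qquad x^{*\top}s^*=0 .$$
After the data are scaled into $[-1,1]$, every instance with an optimum is $\varepsilon$-admissible for all small $\varepsilon$. We assume nothing about rank, uniqueness, strict feasibility or conditioning.

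## 2 MPNNs for solving convex optimization problems in near-linear depth

**Encoding LCQP instances as graphs.** We use the graph of Qian and Morris (2025). Variable nodes carry the entries of $c$, constraint nodes carry those of $b$, and the edge weights, including loops, form the matrix
$$K:=\begin{pmatrix}Q&A^\top\\A&0\end{pmatrix}.$$
A global node is adjacent to all these nodes. A node's initial embedding consists of its feature and a type bit, padded with zeros. That of the global node is $(\varepsilon,0,\dots,0)$. One message-passing step is
$$
\begin{aligned}
h_u^{(t)}&=\mathsf{UPD}\Big(h_u^{(t-1)},\ \sum_wK_{uw}h_w^{(t-1)},\ h_{\rm glob}^{(t-1)}\Big)\in\mathbb R^d,\\
h_{\rm glob}^{(t)}&=\mathsf{UPD}_{\rm glob}\Big(h_{\rm glob}^{(t-1)},\ \sum_uh_u^{(t-1)},\ \omega_t\Big)\in\mathbb R^d,
\end{aligned}\tag{1}
$$
where the $\omega_t$ are independent fair bits. Apart from these bits, (1) is a special case of their synchronous scheme. Nodes have neither identifiers nor private randomness, so every run is permutation equivariant. The network *halts* when a designated coordinate first equals $1$ at all non-global nodes. Its output is then another designated coordinate of the variable nodes.

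**MPNNs for simulating IPMs.** The optimality conditions of an LCQP form a *monotone problem* $(M,q)$. This means that $M\in\mathbb R^{p\times p}$ satisfies $y^\top My\ge0$ for all $y$. A *pair* is a point $(x,s)$ with $s=Mx+q$, and we seek a nonnegative pair with small $x^\top s$.

For a positive diagonal matrix $D$ and $\mu>0$, the *scaling* by $(D,\mu)$ is the monotone problem $(DMD/\mu,\,Dq/\mu)$. Its pairs $(x,s)$ correspond to the pairs $(Dx,\mu D^{-1}s)$ of $(M,q)$. Scalings compose by multiplication. A problem is *balanced* if it has a pair with
$$x^\circ\ge\mathbf 1,\qquad s^\circ\ge\mathbf 1,\qquad x^{\circ\top}s^\circ\le8p .$$

Set $\Lambda:=\lceil\log_2(10p)\rceil$, $\beta:=1/16$, $\rho:=\beta/\Lambda$ and $\eta:=1/(6000p\Lambda^2)$. In place of the hyperbola $x_is_i=1$, we use the curve
$$x(v):=\beta\mathbf 1+e^v+\rho v,\qquad s(v):=\beta\mathbf 1+e^{-v}-\rho v .$$
With $R:=(\mathrm{Id}+M)^{-1}$, define the residual
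$$r(v):=R\big(s(v)-Mx(v)-q\big)=R\big(x(v)+s(v)-q\big)-x(v).\tag{2}$$

A *run* draws uniform signs $\sigma\in\{\pm1\}^p$ and independent uniform strings $\alpha_1,\dots,\alpha_T\in\{0,1\}^{\lceil\log_2p\rceil}$. Reading $i-1$ in binary, it sets $(g_t)_i:=\sigma_i(-1)^{\langle\alpha_t,i-1\rangle}$ and iterates
$$v_0:=0,\qquad v_t:=v_{t-1}+\eta\,g_t\,g_t^\top r(v_{t-1}).\tag{3}$$

> **Algorithm 1.** The input is a monotone problem, a balanced scaling $(D,\mu)$ of it, and a tolerance $\delta\le1/10$.
>
> 1. Form the scaled problem and its matrix $R$.
> 2. Perform $O(L)$ independent runs on the scaled problem, with $T$ as in Lemma 5. Let $v$ be the entrywise median of the results.
> 3. If $\mu\le\delta$, return $Dx(v)$.
> 4. Choose a diagonal matrix $E$ of powers of two with $|\ln E_{ii}-v_i|\le1/2$. Set $D\leftarrow DE/2$ and $\mu\leftarrow\mu/4$, and go to line 1.

By (2), update $t$ uses $R$ only through $R^\top g_t$. A single matrix product therefore prepares a whole run, after which each update needs one global sum. This leads to our main result, proved in Appendix A.2.

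**Theorem 1.** *There are constants $d,\kappa$ and ReLU multilayer perceptrons $\mathsf{UPD},\mathsf{UPD}_{\rm glob}$ with rational weights such that the following holds for every $\varepsilon=2^{-L}$, $L\ge 2$, and every $\varepsilon$-admissible instance $I$. With probability at least $1-\varepsilon$, the MPNN (1) halts within $(m+n)L^\kappa$ steps and outputs $x$ with*
$$x\ge0,\qquad\|Ax-b\|_\infty\le\varepsilon,\qquad|\mathrm{obj}(x)-\mathrm{opt}(I)|\le\varepsilon .$$

In the distributional setting of Chen et al. (2024), no coins are needed.

**Corollary 2.** *Fix $\varepsilon$ and a Borel probability distribution on $\varepsilon$-admissible instances. A deterministic constant-size ReLU MPNN satisfies the conclusion of Theorem 1, with the probability taken over the instance. The distribution affects only one rational constant in the global node's initial embedding.*

**Optimality.** Neither greater width nor more powerful layers can remove the factor $m+n$.

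**Theorem 3.** *For every $N$ divisible by four, there is an LP with $m+n=N$ that is $\varepsilon$-admissible for all $\varepsilon\le1/N$ and has the following property. No synchronous MPNN on its graph outputs $x$ with $\|Ax-b\|_\infty\le\varepsilon$ in fewer than $N/2-1$ steps. This holds for arbitrary width, arbitrary layer functions, and arbitrary randomness at the global node.*

### 2.1 Complexity analysis

The network groups the nodes once, in $NL^{O(1)}$ steps, and then executes $O(L)$ iterations of Algorithm 1. Each iteration has $O(L)$ matrix products, costing $NL^{O(1)}$ steps each, and $O(NL^5)$ vector updates, costing $L^{O(1)}$ steps each. For $\varepsilon=1/\mathrm{poly}(N)$, the worst-case number of steps is thus $\widetilde\Theta(N)$, compared with $\widetilde O(N^{3/2})$ for simulating Newton iterations one by one. We have not optimized $\kappa$.

Like the conjugate gradient construction, ours assumes exact arithmetic: one coordinate may hold $NL^{O(1)}$ binary digits. Unlike it, ours uses coins for its worst-case guarantee and follows the iterates of Algorithm 1 instead of Newton iterates.

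## 3 Conclusion

A fixed ReLU MPNN can execute an entire IPM in a near-linear number of steps, and this is optimal up to polylogarithmic factors. We leave open whether the same worst-case bound holds without coins, or at constant width with polylogarithmic precision.

## A Appendix

### A.1 Derivation of the IPM

Monotonicity gives $\|R\|_2\le1$, and $(x-x')^\top(s-s')\ge0$ for any two pairs. By (2), $(x(v)+r(v),\,s(v)-r(v))$ is a pair. Compare it with any pair $(x',s')$, and write $\Delta x:=x(v)-x'$ and $\Delta s:=s(v)-s'$. This gives
$$r(v)^\top(\Delta x-\Delta s)\le\Delta x^\top\Delta s-\|r(v)\|_2^2.\tag{4}$$
Define
$$z(v):=x(v)-s(v)=2\sinh v+2\rho v,\qquad W(v):=\mathbf 1^\top(x(v)+s(v))=\sum_i(2\beta+2\cosh v_i).$$

**Lemma 4 (long step).** *If $(M,q)$ is balanced, then $r$ has a zero $v^*$ with $\|v^*\|_\infty\le\Lambda$ and $W(v^*)\le10p$. The point $(x(v^*),s(v^*))$ is a positive pair with inner product at most $2p$. If $E$ is positive diagonal with $|\ln E_{ii}-v_i^*|\le\ln2$, then the scaling by $(E/2,1/4)$ is balanced.*

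*Proof.* Fix $v$, abbreviate $x=x(v)$ and $s=s(v)$, and let $V:=\|v\|_\infty$. First,
$$x_is_i=(\beta+\cosh v_i)^2-(\sinh v_i+\rho v_i)^2\le1+\beta^2+2\beta\cosh v_i\le1+\beta(x_i+s_i).\tag{5}$$
Next, $x_i,s_i\ge-\rho(V-\Lambda)_+$. Since $x^\circ,s^\circ\ge\mathbf 1$, we also have $\sum_i(x_i^\circ+s_i^\circ-2)\le\sum_i(x_i^\circ s_i^\circ-1)\le7p$. Hence
$$x^\top s^\circ+s^\top x^\circ\ge W(v)-7p\rho(V-\Lambda)_+ .$$
Together with (5), this yields
$$(x-x^\circ)^\top(s-s^\circ)\le9p+7p\rho(V-\Lambda)_+-\tfrac{15}{16}W(v).\tag{6}$$

If $V\ge\Lambda$, then $W(v)\ge e^V\ge10p(1+V-\Lambda)$, so the right side of (6) is negative. By (4), we then have $r(v)^\top(z(v)-z^\circ)<0$, where $z^\circ:=x^\circ-s^\circ$. The map $z$ is a homeomorphism of $\mathbb R^p$. Thus the continuous field $r\circ z^{-1}$ points inward on a large sphere about $z^\circ$, and Brouwer's theorem gives a zero $v^*$ of $r$.

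At $v^*$, the point $(x,s)$ is a pair, so the left side of (6) is nonnegative. Therefore $V<\Lambda$ and $W(v^*)\le9.6p$. Now (5) gives $x^\top s\le2p$, and $V<\Lambda$ gives $x\ge e^{v^*}$ and $s\ge e^{-v^*}$. After scaling, the pair becomes $(2E^{-1}x,2Es)$. Its entries are at least $1$, and its inner product is at most $8p$. ∎

**Lemma 5 (recentering).** *Let $(M,q)$ be balanced, let $v^*$ be as in Lemma 4, and let $0<\delta\le1/10$. Take*
$$T\ge\frac{2}{\eta\rho}\ln\frac{1000p\Lambda}{\delta^2},\qquad\zeta:=\frac{\delta^2}{10^6p\Lambda T}.$$
*Suppose update $t$ of (3) is made with an additive error of $\ell_\infty$-norm at most $\zeta$, determined by $\sigma,\alpha_1,\dots,\alpha_t$. With probability at least $3/4$, all iterates satisfy $\|v_t\|_\infty\le4\Lambda$, and $\|v_T-v^*\|_2\le\delta$.*

*Proof.* Let $\Delta v,\Delta x,\Delta s,\Delta z$ denote the value at $v$ minus the value at $v^*$. Put $\varphi(t):=2\cosh t+\rho t^2$ and
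$$\Psi(v):=\sum_i\big[\varphi(v_i)-\varphi(v_i^*)-\varphi'(v_i^*)\Delta v_i\big].$$
Then $\nabla\Psi(v)=\Delta z$, and
$$\|\Delta v\|_2^2\le\Psi(v)\le\Delta v^\top\Delta z,\qquad W(v)\le2\Psi(v)+2W(v^*).\tag{7}$$
The first two bounds follow from $\varphi''\ge2$. The last follows by applying $e^t-1-t\ge e^t/2-1$ to both exponentials in $\varphi$. In particular, $\Psi(0)\le\|v^*\|_\infty\|z(v^*)\|_1\le10p\Lambda$.

*Drift.* The numbers $\Delta x_i$ and $\Delta s_i$ have opposite signs. Both have absolute value at least $\rho|\Delta v_i|$, and their absolute values sum to $|\Delta z_i|$. Hence $\Delta x_i\Delta s_i\le-\frac\rho2\Delta v_i\Delta z_i$. By (4) and (7),
$$r(v)^\top\Delta z\le-\|r(v)\|_2^2-\tfrac\rho2\Psi(v).\tag{8}$$

*Directions.* The columns of $R$ have norm at most $1$, and there are at most $2p$ strings $\alpha$. By Hoeffding's inequality, all the corresponding directions $g$ satisfy $\|R^\top g\|_\infty\le2\Lambda$, except with probability $4p^2e^{-2\Lambda^2}\le0.04$ over $\sigma$. Fix such a $\sigma$. Over the choice of $\alpha$, we have $\mathbb E\,gg^\top=\mathrm{Id}$. So $\gamma:=g^\top r(v)$ satisfies $\mathbb E\,\gamma g=r(v)$ and $\mathbb E\,\gamma^2=\|r(v)\|_2^2$.

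*One update.* Suppose $\Psi(v)\le200p\Lambda$. Then $W(v)\le420p\Lambda\le e^{4\Lambda}$, so $\|v\|_\infty\le4\Lambda$. By (2), $\gamma=(R^\top g)^\top(\Delta x+\Delta s)-g^\top\Delta x$. Since $\|z(v)\|_1\le2W(v)$ and $\|z(v^*)\|_1\le10p$,
$$|\gamma|\le(2\Lambda+1)\|\Delta z\|_1\le2550p\Lambda^2 .$$
Thus $|\eta\gamma|\le1/2$.

Within $\ell_\infty$-distance $1$ of $v$, the diagonal Hessian of $\Psi$ is at most $e$ times its value at $v$, whose trace is at most $W(v)$. In the same region, $\|\nabla\Psi\|_1\le2eW(v)+10p\le2300p\Lambda$. Let $\nu:=2300p\Lambda\zeta$. Taylor's theorem shows that the next iterate $v^+$ satisfies
$$\Psi(v^+)\le\Psi(v)+\eta\gamma\,g^\top\Delta z+\tfrac e2\eta^2\gamma^2W(v)+\nu .$$
We have $\frac e2\eta W(v)\le1$. Taking expectations and using (8),
$$\mathbb E\,\Psi(v^+)\le(1-\eta\rho/2)\Psi(v)+\nu.\tag{9}$$

*The whole run.* Let $\tau$ be the first $t$ with $\Psi(v_t)>200p\Lambda$, and note that $T\nu\le\delta^2/100$. By (9), $\mathbb E\,\Psi(v_{\min\{T,\tau\}})\le10p\Lambda+T\nu$, so $\Pr[\tau\le T]\le0.06$. Iterating (9) also gives
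$$\mathbb E\big[\Psi(v_T)1_{\tau>T}\big]\le(1-\eta\rho/2)^T\,10p\Lambda+T\nu\le\delta^2/50 .$$
By Markov's inequality and (7), the event that $\tau>T$ and $\|v_T-v^*\|_2>\delta$ has probability at most $0.02$. The three failure probabilities sum to less than $1/4$. ∎

We abort a run, with result $0$, as soon as $\|v_t\|_\infty>4\Lambda$. By Hoeffding's inequality, the median in line 2 is within $\delta$ of $v^*$ in every entry, except with probability exponentially small in the number of runs. In that case line 4 preserves balance, by Lemma 4 and $1/2+1/10<\ln2$.

To start the method, we add the usual artificial variable (cf. Kojima et al., 1989). The *defect* of $\xi\ge0$ in a problem $(M_0,q_0)$ is
$$\max\Big\{0,\ \xi^\top(M_0\xi+q_0),\ \max_i\,-(M_0\xi+q_0)_i\Big\}.$$

**Lemma 6 (initialization).** *Let $(M_0,q_0)$ be monotone of order $p-1$, and let each row of $(M_0\ \ q_0)$ have $\ell_1$-norm at most $1/2$. Let $\Omega\ge2$, and suppose some $\xi_0\ge0$ has $\|\xi_0\|_1\le\Omega/4$ and defect at most $\delta_0$. Put*
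$$a:=\mathbf 1-M_0\mathbf 1-q_0/\Omega,\qquad M:=\begin{pmatrix}M_0&a\\-a^\top&0\end{pmatrix},\qquad q:=\begin{pmatrix}q_0\\\Omega(1+\mathbf 1^\top a)\end{pmatrix}.$$
*Then $(M,q)$ is monotone, and its scaling by $(\Omega\,\mathrm{Id},\Omega^2)$ is balanced. If $(y,s)$ is a nonnegative pair with $y^\top s\le8p\mu$ and $\mu\le\Omega^2$, then $\|y\|_1+\|s\|_1\le9p\Omega$. Moreover, the first $p-1$ entries of $y$ have defect at most $12p\mu+15p\Omega\delta_0$ in $(M_0,q_0)$.*

*Proof.* The added part of $M$ is skew-symmetric, and $(\Omega\mathbf 1,\Omega\mathbf 1)$ is a pair. This proves the first claim. Comparing $(y,s)$ with that pair gives $\Omega(\|y\|_1+\|s\|_1)\le8p\mu+p\Omega^2$, which proves the second.

The entries of $a$ lie in $[1/2,3/2]$. So the pair $(y',s')$ with $y':=(\xi_0,0)$ has $s'_p\ge\Omega-3\Omega/8\ge1$, $s'\ge-\delta_0\mathbf 1$ and $y'^\top s'\le\delta_0$. Comparing it with $(y,s)$, and using $y'^\top s\ge0$, gives
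$$y_p-\delta_0\|y\|_1\le y^\top s'\le8p\mu+\delta_0 .$$
Hence $y_p\le8p\mu+10p\Omega\delta_0$. Write $y=(\xi,y_p)$. Then $M_0\xi+q_0=(s_1,\dots,s_{p-1})^\top-y_pa$. The entries of this vector are at least $-\frac32y_p$, and its inner product with $\xi$ is at most $8p\mu$. ∎

Consequently, every balanced scaling of this problem with $\mu\le\Omega^2$ satisfies
$$\mu/(9p\Omega)\le D_{ii}\le9p\Omega.\tag{10}$$
To see this, apply the norm bound to the pair $(Dx^\circ,\mu D^{-1}s^\circ)$.

### A.2 Omitted proofs

From here on, "node" means a non-global node. An operation is *fast* if it takes $L^{O(1)}$ steps. A *short* number is a dyadic rational with $O(L)$ digits before and after the binary point. The letter $B$ denotes a precision parameter with $L\le B=O(L)$.

#### A.2.1 MPNNs can run programs

Let $\mathrm{clip}(y):=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$. A *node program* has finitely many control states and finitely many registers with values in $[0,1]$. An instruction assigns to each register the clip of a rational affine function of the arguments of $\mathsf{UPD}$. It may also branch on a register that holds $0$ or $1$. The global node only keeps $\varepsilon$, the latest coin, and the clipped sum of each register over all nodes.

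One ReLU network $\mathsf{UPD}$ executes such a program at one instruction per step. Store an indicator bit for each state, with the start state represented by all indicators being zero. Evaluate all instructions and branches, and select the current one using
$$\chi y=\mathrm{ReLU}(y+\chi-1)\qquad(\chi\in\{0,1\},\ y\in[0,1]).$$

**Tapes.** Following Siegelmann and Sontag (1995), store a stack of bits $\chi_1\chi_2\dots$ as $y=\sum_j(2\chi_j+1)4^{-j}$. Its top bit is $\mathrm{clip}(4y-2)$, and $\mathrm{clip}(4y)$ indicates whether it is nonempty. Push and pop are affine. So every node can run a multitape Turing machine with constant slowdown. Arithmetic on short numbers to error $2^{-B}$ is fast, and so is evaluating $e^t$ for $|t|=O(L)$. Nodes learn $L$ by doubling $y=\varepsilon$ until $\mathrm{clip}(2y-1)=1$.

**Synchronization.** The program proceeds in stages, which all nodes begin at the same step. A node sets a busy register to $1$ and idles for three steps. It then does its local work, fixes its outgoing registers, clears the busy register, and waits. All nodes see the sum of the busy registers vanish at the same step. They then copy the incoming sums and a fresh common coin. This costs $O(1)$ extra steps per stage.

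**Writing and reading.** The instruction $y\leftarrow(y+\chi)/2$ moves digits from a tape into a register. Conversely, suppose $y\in[0,1)$ and the fractional part of $2^By$ is at most $1-2^{-B}$. Then a node can put $\lfloor2^By\rfloor$ on a tape, leaving that fractional part in the register, in $O(B^2)$ steps.

Indeed, before each of the $B$ digits is extracted, either $y\ge1/2$ or $y\le1/2-2^{-2B}$. Doubling $\mathrm{clip}(1/2-y)$ with clipping $2B$ times therefore yields $1-\chi$, where $\chi$ is the digit. The node then sets $y\leftarrow2y-\chi$.

**Lemma 7.** *The following operations are fast.*

1. *All nodes learn the sum or the minimum of short numbers held by a set of nodes.*
2. *Given values $\chi_w\in\{-1,0,1\}$ at the nodes, each node $u$ learns its feature and $\sum_wK_{uw}\chi_w$ to error $2^{-B}$. At each node, this fails with probability at most $2^{-B}$.*

*Proof.* To count the nodes that hold a bit $1$, each of them sends $2^{-L-1}$, and all nodes read the global sum exactly. Sums and minima follow digit by digit from such counts.

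For part 2, node $w$ sends $\varepsilon\chi_w$ as the difference of two registers. The number $y$ to be read then lies in $[-1,1]$. Let $B':=B+L+2$, draw a common uniform $U\in\{0,\dots,2^{B'}-1\}$, and read $B'$ digits of $(y+1)/4+2^{-2B'}U$. The condition on the fractional part fails for at most one value of $U$. The result determines $y$ to error $4\cdot2^{-B'}=\varepsilon2^{-B}$. ∎

In particular, the nodes can learn $N$, and a set of nodes that agree on a short number can broadcast it.

#### A.2.2 MPNNs can multiply and invert matrices

Suppose the nodes are partitioned into classes $P_1,\dots,P_k$, and each node knows $k$, its class number and its class size. A matrix with $p\le3k$ rows is *stored* if row $i$ is on a tape of every node of the class $P_j$ with $j\equiv i\pmod k$. The next lemma uses Kronecker substitution.

**Lemma 8.** *Assume all given entries are short.*

1. *If each node $u$ holds $X_u\in\mathbb R^k$ and $Y_u\in\mathbb R^T$, then in $(k+T)L^{O(1)}$ steps, for all $j$, the nodes of $P_j$ obtain $\sum_uX_{uj}Y_u$ exactly.*
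2. *For stored $X\in\mathbb R^{p\times p}$ and $Y\in\mathbb R^{p\times T}$, the network can store $X^\top Y$ to error $2^{-B}$ in $(p+T)L^{O(1)}$ steps. Column $t$ of the result depends only on $X$ and column $t$ of $Y$.*
3. *For a stored monotone $M$, it can store $(\mathrm{Id}+M)^{-1}$ to error $2^{-B}$ in $pL^{O(1)}$ steps.*

*Proof.* (1) By splitting signs and scaling, we may assume that the entries are integers in $[0,2^B)$. Let $B':=2B+L+1$. Node $u$ writes $y_u:=\sum_{t=1}^TY_{ut}2^{-B't}$ into a register.

For $j=1,\dots,k$ in turn, every node forms $X_{uj}y_u$ by $B$ double-and-add operations. The nodes of $P_j$ copy the global sum, which is
$$\sum_tZ_{jt}2^{-B't},\qquad Z_{jt}:=\sum_uX_{uj}Y_{ut}\le2^{B'-1}-1 .$$
This sum is below $1/2$, so no clipping occurs. The same bound holds for the remainder after each block of $B'$ digits, so the blocks can be read exactly. After all $k$ sums have been delivered, the classes read their $T$ blocks simultaneously.

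(2) Split the $p$ indices into at most three blocks of at most $k$ consecutive indices. Each node divides its rows of $X$ by its class size and rounds to sufficiently many digits, of which $O(L)$ suffice. Apply part 1 to each pair of blocks and add the results. Taking $Y=\mathrm{Id}$ gives transposes, and hence also ordinary products.

(3) Let $H:=\mathrm{Id}+M$. Its singular values are at least $1$. Increasing $B$ if necessary, they are at most $2^B$. Define
$$F_0:=\mathrm{Id}-4^{-B}H^\top H,\quad Z_0:=4^{-B}H^\top,\quad F_{j+1}:=F_j^2,\quad Z_{j+1}:=Z_j+F_jZ_j .$$
Then $0\preceq F_0\preceq(1-4^{-B})\mathrm{Id}$ and $Z_j=(\mathrm{Id}-F_0^{2^j})H^{-1}$. So all $F_j$ and $Z_j$ have norm at most $1$, and $\|Z_{3B+1}-H^{-1}\|_2\le2^{-B-1}$.

Suppose each matrix is computed from its predecessors with spectral error at most $\theta$. An accumulated error $\theta'\le1$ then grows to at most $4\theta'+\theta$ in one iteration. So $\theta=5^{-3B-1}2^{-B-1}$ suffices, and we need $O(L)$ products of matrices with short entries. ∎

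#### A.2.3 MPNNs can number classes of similar nodes

**Lemma 9.** *Let $\delta=2^{-B}$. In $NL^{O(1)}$ steps, with probability at least $1-\varepsilon/4$, the network computes a partition as in Appendix A.2.2 with the following properties. Each class has a single type, and the constraint classes come first. Any two nodes $u,w$ of one class have features differing by at most $\delta$, and*
$$|(K\mathbf 1_{P_j})_u-(K\mathbf 1_{P_j})_w|\le\delta\quad\text{for all }j.\tag{11}$$

*Proof.* Colors are strings of $\ell=O(L)$ bits. To *hash* a string, apply a fresh common random $\mathbb F_2$-linear map into $\{0,1\}^\ell$. A node's initial color is the hash of its type and its feature, read to error $\delta/8$.

Perform $N$ rounds. Each round repeats the following test $O(L)$ times, as in Alon et al. (1999). Draw a common four-wise independent function $\chi\colon\{0,1\}^\ell\to\{\pm1\}$. Every node $u$ then reads $\sum_wK_{uw}\chi(\text{color of }w)$ to error $\delta/8$. At the end of the round, the new color is the hash of the old color and all readings. For $\chi$ we can use one bit of a random polynomial of degree at most three over $\mathbb F_2[X]/(X^\ell+X^{\ell/2}+1)$, which is a field when $\ell$ is twice a power of three. Every round is fast.

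Suppose two nodes of one color violate (11) for the current partition. The difference $Z$ of their true sums in a test satisfies $\mathbb EZ^2>\delta^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|>\delta/2$ with probability at least $3/16$. In that case their readings differ.

Take $\ell$, the number of tests and the reading precision to be large multiples of $L$. Since $N\le2^L$, a union bound shows that, with probability at least $1-\varepsilon/4$, no reading fails, no distinct strings collide, and every round separates all violating pairs. Then each round refines the partition, and a round that creates no new class started from a partition satisfying (11).

It remains to find such a round. Every node records its $N+1$ colors. Let $k_t$ be the number of classes after round $t$. For a given $t$, the network can count and number these classes in $NL^{O(1)}$ steps, by repeatedly selecting the smallest unnumbered color, among constraint nodes first.

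We have $k_N-k_0<N$. If an interval $[t,t']$ with $k_{t'}-k_t<t'-t$ is split in two, one part has the same property. Binary search therefore finds $t$ with $k_{t+1}=k_t$ after $O(L)$ counts. We use the partition after round $t$ and obtain the class sizes from Lemma 7. ∎

#### A.2.4 MPNNs can solve LCQPs

*Proof of Theorem 1.* Let $\delta:=2^{-CL}$ for an integer constant $C\ge2$ chosen below. We write $X\lesssim Y$ if $X\le2^{O(L)}Y$, where the implied constant does not depend on $C$.

**Optimality conditions.** Consider the monotone problem
$$M_I:=\begin{pmatrix}Q&-A^\top&A^\top\\A&0&0\\-A&0&0\end{pmatrix},\qquad q_I:=\begin{pmatrix}c\\-b\\b\end{pmatrix}.$$
The vector $\xi^*:=(x^*,(\lambda^*)_+,(-\lambda^*)_+)$ has defect $0$ and $\|\xi^*\|_1\le\varepsilon^{-2}$.

It suffices to find $\xi=(x,\lambda',\lambda'')\ge0$ with defect $\lesssim\delta$. Such a vector satisfies $\|Ax-b\|_\infty\lesssim\delta$. By convexity,
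$$\lambda^{*\top}(Ax-b)\le\mathrm{obj}(x)-\mathrm{opt}(I)\le(Qx+c)^\top(x-x^*)=(M_I\xi+q_I)^\top\big(\xi-(x^*,0,0)\big).$$
Hence $|\mathrm{obj}(x)-\mathrm{opt}(I)|\lesssim\delta$. For large $C$, both errors are at most $\varepsilon$.

**Passing to classes.** Apply Lemma 9. It induces a partition of the $n+2m$ indices, with two copies of each constraint class. Let $S$ be the indicator matrix of this partition, and put
$$\Pi:=S(S^\top S)^{-1}S^\top,\qquad\hat M:=S^\top M_IS,\qquad\hat q:=S^\top q_I .$$
The matrix $\hat M$ is monotone, and $\Pi$ averages over classes. By Lemma 9, all entries of
$$(\mathrm{Id}-\Pi)M_IS,\qquad(\mathrm{Id}-\Pi)M_I^\top S,\qquad(\mathrm{Id}-\Pi)q_I\tag{12}$$
have absolute value at most $\delta$.

Let $\xi_0:=(S^\top S)^{-1}S^\top\xi^*\ge0$ and $\xi_\perp:=(\mathrm{Id}-\Pi)\xi^*$. Then $\xi^*=S\xi_0+\xi_\perp$ and $\|\xi_0\|_1\le\varepsilon^{-2}$. We have
$$\hat M\xi_0+\hat q=S^\top(M_I\xi^*+q_I)-S^\top M_I\xi_\perp .$$
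Expanding $\xi^{*\top}(M_I\xi^*+q_I)=0$ also gives
$$\xi_0^\top(\hat M\xi_0+\hat q)=-\xi_\perp^\top M_I\xi_\perp-\xi_\perp^\top\big((M_I+M_I^\top)S\xi_0+q_I\big).$$
By (12) and monotonicity, $\xi_0$ has defect $\lesssim\delta$ in $(\hat M,\hat q)$.

Conversely, suppose $\hat\xi\ge0$ has $\|\hat\xi\|_1\lesssim1$ and defect $\lesssim\delta$ in $(\hat M,\hat q)$. Then $\xi:=S\hat\xi$ satisfies $\xi^\top(M_I\xi+q_I)=\hat\xi^\top(\hat M\hat\xi+\hat q)$ and
$$M_I\xi+q_I=S(S^\top S)^{-1}(\hat M\hat\xi+\hat q)+(\mathrm{Id}-\Pi)(M_IS\hat\xi+q_I).$$
By (12), $\xi$ has defect $\lesssim\delta$ in $(M_I,q_I)$. So it suffices to compute such a $\hat\xi$.

**Loading the data.** Each node $u$ reads its feature and the $k$ numbers $(K\mathbf 1_{P_j})_u$ to error at most $\delta$. With enough digits, all these readings succeed with probability at least $1-\varepsilon/4$. Apply Lemma 8(1), with $X_u$ the indicator of the class of $u$ and $Y_u$ its list of readings. Since the constraint classes come first, copying entries and changing signs stores $(\hat M,\hat q)$ with entrywise error at most $N\delta$. All nodes of a class now hold identical rows.

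Add $2N^2\delta\,\mathrm{Id}$ to the matrix, which restores monotonicity. Then multiply the matrix and the vector by $\varepsilon^2/16$. Call the result $(M_0,q_0)$. Its rows have $\ell_1$-norm at most $8N^2\varepsilon^2/16\le1/2$. For nonnegative vectors of norm $\lesssim1$, having defect $\lesssim\delta$ is equivalent in $(M_0,q_0)$ and in $(\hat M,\hat q)$.

Thus Lemma 6 applies with $\Omega:=4\varepsilon^{-2}$, $\delta_0\lesssim\delta$ and $p\le2k+1$. The network computes the entries of $a$ locally, broadcasts them, and stores $(M,q)$ exactly. All of this takes $NL^{O(1)}$ steps.

**Running the IPM.** Run Algorithm 1 from $(\Omega\,\mathrm{Id},\Omega^2)$. It stops after $O(L)$ iterations. Take enough runs per iteration that, with probability at least $1-\varepsilon/4$, every median is within $\delta$ of its $v^*$. Then all scalings are balanced. They consist of powers of two, so by (10) the scaled problems have short entries. One iteration is implemented as follows.

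1. Broadcast the $p$ entries of $D$ and store the scaled problem exactly. Approximate $R$ by Lemma 8(3).
2. For each run, draw $\sigma$ and $\alpha_1,\dots,\alpha_T$ from the common coins, where $T=O(pL^4)$. Each class writes its rows of $\Gamma:=(g_1\ \cdots\ g_T)$. Approximate $R^\top\Gamma$ by Lemma 8(2).
3. For $t=1,\dots,T$, each class takes the next entries of its rows of $\Gamma$ and $R^\top\Gamma$. With $q$ denoting the scaled vector, it computes its terms of
$$g_t^\top r(v)=\sum_i\Big[(R^\top g_t)_i\big(x_i(v)+s_i(v)-q_i\big)-(g_t)_i\,x_i(v)\Big]$$
and divides them by its size. Lemma 7 sums the results over all nodes, and each class updates its entries of $v$.
4. Compute the medians and the new entries of $D$ locally.

Until a run is aborted, $\|v\|_\infty\le4\Lambda$, so all factors in item 3 are bounded by $2^{O(L)}$. Hence $O(L)$ digits achieve the error $\zeta=2^{-O(L)}$ required in Lemma 5. By the last sentence of Lemma 8(2), the error in update $t$ does not depend on later directions. Every update is fast, so an iteration takes $NL^{O(1)}$ steps.

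In the last iteration, Lemma 4 shows that $y:=Dx(v^*)$ belongs to a nonnegative pair of $(M,q)$ with inner product at most $2p\mu$, where $\mu\le\delta$. By Lemma 6, its first $p-1$ entries have norm $\lesssim1$ and defect $\lesssim\delta$. By (10) and $\|v^*\|_\infty\le\Lambda$, the returned vector is within distance $\lesssim\delta$ of $y$. Rounding its first $p-1$ entries to nonnegative short numbers gives the required $\hat\xi$. Each variable node now has its entry of $x$ on a tape.

**Output.** These entries may exceed $1$, so we use one unclipped output coordinate $o$. In every step it is updated by $o\leftarrow2o+o'$, where $o'$ is a register that normally holds $0$. Let $J=O(L)$ be the exact duration of a delay loop that is common to all nodes, chosen so that $2^J$ exceeds all entries of $x$. After synchronizing, variable node $i$ places $2^{-J}x_i$ in $o'$ for one step. All nodes raise the halting flag when $J$ further doublings have occurred, at which point $o=x_i$.

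We have described one finite node program. It takes $NL^{O(1)}$ steps and fails with probability less than $\varepsilon$. Since $L\ge2$, constant factors can be absorbed into $L^\kappa$. ∎

*Proof of Corollary 2.* The conclusion of Theorem 1 depends only on the first $\varepsilon^{-1}L^\kappa$ coins. By averaging, some fixed string of this length succeeds with probability at least $1-\varepsilon$ over the instance. Store it as a stack in the global node's initial embedding, and let $\mathsf{UPD}_{\rm glob}$ pop one bit per step. ∎

#### A.2.5 MPNNs need linearly many steps

*Proof of Theorem 3.* Let $k:=N/4$, $Q:=0$ and $c:=0$. Take the constraints
$$x_1=0,\qquad x_1'=1,\qquad x_i-x_{i-1}=0,\qquad x_i'-x_{i-1}'=0\qquad(2\le i\le k).$$
The solution $x=0$, $x'=\mathbf 1$ with zero multipliers shows admissibility.

Without the global node, the graph consists of two weighted paths with $2k$ nodes each. They differ only in the feature of their first node. Fix the randomness. Corresponding nodes receive the same message from the global node. By induction on $t$, corresponding nodes at distance greater than $t$ from the first nodes therefore have equal embeddings after $t$ steps.

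The nodes of $x_k$ and $x_k'$ are at distance $2k-1$. So any output after at most $2k-2$ steps has $x_k=x_k'$. If all constraints held up to $\varepsilon$, we would have $|x_k|\le k\varepsilon\le1/4$ and $|x_k'-1|\le1/4$, a contradiction. ∎
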